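\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}

\newcommand{\prf}[1][]{\noindent {\bf Proof{#1}:} }
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\FL}{\mathcal{F}_{\mathrm{Lip}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Minimax rates for the scale parameter in boundary regression models with application to testing for linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a regression model with negative errors whose distribution function satisfies $1-F(-y)=\gamma y+O(y^2)$, we ask how well $\gamma$ can be estimated if the regression function on $[0,1]^d$ is only known to be H\"older continuous of order $\beta\le 1$. For a grid design we determine the minimax rate up to constants. With $s=\beta/d$ it is $n^{-\kappa}$, where
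\[ \kappa=\min\Big\{\frac13,\ \frac{s(3s+2)}{(s+1)(5s+1)},\ s\Big\}. \]
For Lipschitz error densities and $s\le 1/2$ we find the rate for every regularly scattered design. Kampf and Meister need H\"older continuity of a known order above $2/3$ to estimate $\gamma$ for their tests of linearity. For equidistant design we show that any unknown positive order suffices. Mere continuity does not, if the estimator is to be consistent for all Lipschitz regression functions.
\end{abstract}

\section{Introduction}

In a \emph{boundary regression model} one observes
\[ Y_i=g(x_i)+\epsilon_i,\quad i=1,\dots,n, \]
with design points $x_i\in[0,1]^d$, an unknown function $g$ and i.i.d.\ errors that are a.s.\ negative. We study the case that the distribution function $F$ of the errors is unknown and satisfies
\begin{equation} |1-F(-y)-\gamma y|\le C_Fy^2\quad\mbox{for all } y>0. \label{e:second}\end{equation}
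If there is a density that is continuous on $(-\infty,0]$, then the \emph{scale parameter} $\gamma$ is the height of its jump at $0$.

Estimators of $g$ have been analysed in \cite{HvK09}, \cite{JMR14} and \cite{DNS19}. Finer inference requires $\gamma$. It enters the bias corrections for functionals of $g$ in \cite{RS17} and \cite{RW19}, and both the test statistic and the critical values of the tests for linearity of Kampf and Meister \cite{KM20}. Working with $d=1$, these authors estimate $\gamma$ from the largest residuals. They prove a rate of convergence, slower than $n^{-1/3}$, if $g$ is affine. For other $g$ they bound a moment of the reciprocal of their estimator. They point out that they know no suitable estimator with such a bound unless $g$ is H\"older continuous of a known order above $2/3$. Consistent estimators of the tail parameters are used for bandwidth selection in \cite{JMR14}, and \cite{DNS19} treats the empirical process of the residuals for smoothness above $1$. If $g$ is known, the optimal rate for $\gamma$ is the classical $n^{-1/3}$, compare \cite{Fa72} and \cite{HW84}. We are not aware of a lower bound in the literature that reflects the unknown $g$.

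The corresponding question in mean regression concerns the error variance. For $d=1$ and smoothness $\beta$, the rate is $n^{-2\beta}\vee n^{-1/2}$ for equidistant design \cite{WBCL08} and $n^{-4\beta/(4\beta+1)}\vee n^{-1/2}$ for random design \cite{SGWH20}. See \cite{AL26} and \cite{DMRW26} for recent progress in higher dimensions.

Our aim is to find out how far the estimation of $\gamma$ can be improved. Let $g$ be H\"older continuous of order $\beta\le1$ and put $s=\beta/d$. For a grid design we show that the minimax rate under \eqref{e:second} is $n^{-\kappa(s)}$, without logarithmic factors, where
\begin{equation}
\kappa(s)=\begin{cases} 1/3 & \mbox{if } s\ge 1/2,\\[1mm]
\dfrac{s(3s+2)}{(s+1)(5s+1)} & \mbox{if } s_0\le s\le 1/2,\\[3mm]
s & \mbox{if } s\le s_0,\end{cases}
\qquad s_0=\frac{\sqrt{29}-3}{10}\approx 0.2385. \label{e:kappa}
\end{equation}
Thus for $d=1$ the rate for known $g$ persists exactly down to $\beta=1/2$.

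The behavior below the threshold is less expected. The usual rate for estimating $g$ is $u=n^{-s/(s+1)}$, so residuals show the errors at resolution $u$. Since \eqref{e:second} allows the mean density on $[-u,0]$ to differ from $\gamma$ by $C_Fu$, one might guess that $u$ is also the rate for $\gamma$. But $\kappa(s)>s/(s+1)$ for all $s<1/2$. For a Lipschitz function of three variables, say, the exponent is $9/32$ instead of $1/4$. The reason is that a jump of height $\gamma$ in the error density produces a kink proportional to $\gamma^2$ in the density of $\epsilon_i-\epsilon_j$. This kink sits at the origin, wherever the boundary may be, and it can be measured from pairs of close design points.

Differences of close observations are the standard tool in variance estimation, and differences of replicates are used to learn an error distribution in \cite{DHM08}. We combine them with a flat-top kernel, compare \cite{PR99}, and with the one-sided bounds on $g$ given by block extremes, as in \cite{RS17}. In the lower bound we move a part of the noise into the regression function, an idea known from \cite{WBCL08} and \cite{SGWH20}. In the middle regime of \eqref{e:kappa} this step alone falls short. We add a second random layer to $g$ at a much coarser scale and show that it removes exactly the missing fraction of the information.

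The estimator is constructed in Section \ref{s:methodology}. Section \ref{s:asymptotic} contains the minimax rates, including those for irregular designs. In Section \ref{s:application} we return to the tests of \cite{KM20}, and Section \ref{s:discuss} lists open questions. All proofs are given in the appendix.

\section{Methodology}\label{s:methodology}

Let $\|\cdot\|$ be the maximum norm, fix $\beta\in(0,1]$ and $L>0$, and put
\[ \cG:=\{g:[0,1]^d\to\mathbb{R}\mid |g(x)-g(x')|\le L\|x-x'\|^\beta \mbox{ for all } x,x'\}. \]
We abbreviate
\[ s:=\frac{\beta}{d},\qquad h:=n^{-1/(\beta+d)},\qquad u:=h^\beta=\frac{1}{nh^d}=n^{-s/(s+1)}. \]
We partition $[0,1]^d$ into $\lceil 1/h\rceil^d$ congruent cubes, called \emph{cells}. Their side length lies in $[h/2,h]$. Two indices $i\ne j$ are called \emph{$t$-close} if $\|x_i-x_j\|^\beta\le t$, and $N(t)$ denotes the number of $t$-close pairs $i<j$.

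The estimator depends on a resolution $t\in(0,u]$ with $N(t)\ge1$. We first split the sample. In each cell we sort the indices by their number of $t$-close partners and call the lowest quarter, rounded down, the \emph{pilot} indices. Let $M_i$ be the largest pilot observation in the cell of $x_i$. Let $\mathcal P$ be the set of $t$-close pairs $i<j$ that contain no pilot index. The numbers of partners add up to $2N(t)$, and the pilot indices account for at most a quarter of this sum. Hence
\begin{equation} \#\mathcal P\ge N(t)/2. \label{e:pairs}\end{equation}

Next we fix infinitely differentiable functions $K,W:\mathbb{R}\to[0,1]$ with
\[ K=1 \mbox{ on } [-L,L],\quad K=0 \mbox{ outside } [-2L,2L],\quad W=1 \mbox{ on } [-L,\infty),\quad W=0 \mbox{ on } (-\infty,-2L], \]
and define
\[ \Phi(a,b):=K\Big(\frac{a-b}{t}\Big)W\Big(\frac au\Big),\qquad
U:=\frac{1}{\#\mathcal P}\sum_{(i,j)\in\mathcal P}\frac{\partial^2\Phi}{\partial a\,\partial b}(Y_i-M_i,\,Y_j-M_i). \]
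Given bounds $\gamma_-\le\gamma\le\gamma_+$, our estimator $\hat\gamma_t$ is the point of $[\gamma_-,\gamma_+]$ closest to $\sqrt{\max\{U,0\}}$.

To see why this works, suppose that the error density equals $\gamma$ on the relevant range. Given the pilot observations, each summand of $U$ then has expectation
\[ \gamma^2\,\Phi\big(g(x_i)-M_i,\,g(x_j)-M_i\big). \]
This is exactly $\gamma^2$, because $|g(x_i)-g(x_j)|\le Lt$ and $g(x_i)-M_i\ge-Lu$. So neither the increment of $g$ nor the error of $M_i$ causes a bias. The factor $W$ discards the pairs far below the boundary, which would only add noise.

\section{Asymptotic behavior of the minimax risk}\label{s:asymptotic}

Let $\cF$ be the set of distribution functions $F$ with $F(0)=1$ that satisfy \eqref{e:second} for some $\gamma=\gamma(F)\in[\gamma_-,\gamma_+]$. Let $\FL\subseteq\cF$ consist of those $F$ whose density is Lipschitz continuous on $(-\infty,0]$ with constant $2C_F$. We assume throughout that
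\[ 0<\gamma_-<1\le\gamma_+<\infty\qquad\mbox{and}\qquad C_F\ge 1/2, \]
so that both classes contain the negative standard exponential distribution. We are interested in
\[ \cR_n(\cF):=\inf_{\hat\gamma}\ \sup_{g\in\cG,\,F\in\cF}\big(\Ex_{g,F}[(\hat\gamma-\gamma(F))^2]\big)^{1/2} \]
and in $\cR_n(\FL)$, which is defined analogously.

The design points need not be distinct. We call them regularly scattered if, for fixed $c_x,C_x>0$,
\begin{enumerate}
\item[(D)] every cell contains at least $c_xnh^d$ and at most $C_xnh^d$ design points.
\end{enumerate}
This is the analogue of the design conditions of \cite{KM20} at the bandwidth $h$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d,\beta,L,\gamma_\pm,C_F,c_x,C_x,K$ and $W$. The same goes for the constants in $\asymp$ and for the meaning of ``sufficiently large $n$''.

The design affects the rate through the number
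\[ r_n:=\sup\{t\in(0,u]\mid t^5N(t)\le u\}. \]

\begin{theorem}\label{t:design}
Let $\beta\le1$ and $s\le1/2$. For sufficiently large $n$ and every design that fulfills (D),
\[ c\,r_n\le\cR_n(\FL)\le C\,r_n\qquad\mbox{and}\qquad c\,r_n\le\cR_n(\cF)\le C\max\{r_n,u^{5/4}\}. \]
The upper bounds are attained by $\hat\gamma_t$ with $t=r_n$ and $t=\max\{r_n,u^{5/4}\}$, respectively.
\end{theorem}

On a grid the term $u^{5/4}$ is never the dominant one. This gives our main result.

\begin{theorem}\label{t:grid}
Let $\beta\le 1$, let $n=m^d$ and let the design points form the grid $\{1/m,2/m,\dots,1\}^d$. Then, with $\kappa$ from \eqref{e:kappa},
\[ \cR_n(\cF)\asymp\cR_n(\FL)\asymp n^{-\kappa(s)}. \]
\end{theorem}

Irregular designs may be more informative, since they can contain more close pairs.

\begin{cor}\label{c:designs}
Let $\beta\le1$ and $s\le1/2$.
\begin{enumerate}[(i)]
\item Let the design points be i.i.d.\ uniform on $[0,1]^d$ and independent of the errors. With probability tending to $1$, the minimax risk given the design satisfies
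\[ \cR_n(\FL)\asymp n^{-\frac{s(3s+2)}{(s+1)(5s+1)}}. \]
If $s\ge3/13$, the same holds for $\cR_n(\cF)$.
\item If (D) holds and the design points within each cell coincide, then $\cR_n(\FL)\asymp n^{-\frac{3s+1}{5s+5}}$. No design that fulfills (D) has a faster rate.
\end{enumerate}
\end{cor}

In particular, for $s<1/2$ no design with (D) admits the rate $n^{-1/3}$.

\begin{remark}
In \cite{KM20} it is also assumed that $F(-y)$ decays polynomially as $y\to\infty$. Our upper bounds do not need this, and our lower bounds use only distributions with exponential tails.
\end{remark}

\section{Application to the tests for linearity}\label{s:application}

In this section $d=1$, $n$ is even and $x_i=i/n$. The pair $(g,F)$ is fixed, and $F$ satisfies \eqref{e:second} with unknown $\gamma>0$ and unknown $C_F$. The tests of \cite{KM20} have a bandwidth $h_T\le 1$. The theorems on their size and consistency \cite[Section 3]{KM20} place the following conditions on the estimator of $\gamma$:
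\begin{enumerate}[{(G}1{)}]
\item for affine $g$, $\hat\gamma$ is independent of the observations with odd index;
\item for affine $g$, $\Ex[(1/\hat\gamma-1/\gamma)^4]=O((nh_T)^{-2})$;
\item for affine $g$, $\Prob(\hat\gamma<y)\le\hat Cy^{9/2}$ with $\hat C$ independent of $n$ and $y>0$;
\item $\sup_n\Ex[\hat\gamma^{-2}]<\infty$ for affine $g$ and for the alternatives under consideration.
\end{enumerate}
The estimator of \cite{KM20} uses only observations with even index. It fulfills (G2) under conditions on its tuning parameters that do not involve the alternative \cite[Section A.7]{KM20}. The restriction to smoothness above $2/3$ arises from (G4).

It can be removed by a correction that needs no tuning. Let $\tilde\gamma>0$ be any estimator based on the observations with even index. Divide the even indices into consecutive blocks whose sizes lie between $\lfloor\sqrt{n/2}\rfloor$ and twice this number. Let $\bar M_i$ be the largest observation in the block of $i$, and put
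\[ \delta:=\frac1{\log n},\qquad \bar\gamma:=\frac{2}{n\delta}\,\#\{i \mbox{ even}\mid Y_i\ge\bar M_i-\delta\}. \]
Let $\gamma^*$ be the point of the interval $[\bar\gamma/(1+\sqrt\delta),\ (1+\sqrt\delta)\bar\gamma]$ that is closest to $\tilde\gamma$.

\begin{theorem}\label{t:tests}
\begin{enumerate}[(i)]
\item If $\tilde\gamma$ fulfills (G2), then $\gamma^*$ fulfills (G1)--(G3). Moreover, $\gamma^*$ is consistent and fulfills (G4) for every $g$ that is H\"older continuous of some positive order.
\item Let $\hat\gamma$ be any estimator that is consistent for every Lipschitz function $g$ and every $F$ with an exponential tail that satisfies \eqref{e:second} for some $\gamma>0$ and some $C_F$. Then there is a continuous, non-affine $g$ such that, under negative standard exponential errors, $\hat\gamma\to0$ in probability along a subsequence. In particular, (G4) fails for this $g$.
\end{enumerate}
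\end{theorem}

So a single estimator meets the requirements of \cite{KM20} for all H\"older continuous alternatives at once. Part (ii) is a statement about (G4). It does not assert that the tests themselves are inconsistent.

\section{Discussion and outlook}\label{s:discuss}

For grid designs and $\beta\le1$ we have found the minimax rate for the scale parameter under the error condition of \cite{KM20}. For $d\le2$ this also settles the case $\beta>1$: H\"older balls with bounded first derivatives consist of Lipschitz functions, and our lower bound $n^{-1/3}$ uses only $g=0$. For $d\ge3$ and $\beta>1$ the increments of $g$ would have to be corrected, and we do not know the rate.

Theorem \ref{t:design} leaves a gap for the class $\cF$ if $r_n$ is of smaller order than $u^{5/4}$, for example for random design with $s<3/13$. Condition \eqref{e:second} permits rapid oscillations of the density close to the boundary, and in our bias bound these compete with the kink caused by the jump. Clusters of more than two points might separate the two effects.

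The estimator $\hat\gamma_t$ uses $\beta$ and $L$. We have studied neither adaptation nor its performance at moderate sample sizes. It would also be interesting to replace $\gamma y$ in \eqref{e:second} by $\gamma y^\alpha$, which suggests fractional derivatives of $\Phi$.

\begin{appendix}
\section{Proofs}

We bound the risk of $\hat\gamma_t$ in Subsection \ref{ss:upper} and prove the lower bound in Subsections \ref{ss:construction} and \ref{ss:lower}. The results of Section \ref{s:asymptotic} are deduced in Subsection \ref{ss:main}, and Theorem \ref{t:tests} is proved in Subsection \ref{ss:tests}.

We write $Z_i:=-\epsilon_i$ and always take $n$ sufficiently large. Under (D) there is an integer $\Delta\le C/u$ such that at most $\Delta$ design points lie within distance $2h$ of any one cell. In particular, for $t\le u$ every index has at most $\Delta$ $t$-close partners.

\subsection{The upper bound}\label{ss:upper}

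\begin{prop}\label{p:upper}
Assume (D), and let $t\in(0,u]$, $N(t)\ge1$ and $g\in\cG$. Suppose that $F\in\FL$, or that $F\in\cF$ and $t\ge u^{5/4}$. Then
\[ \Ex[(\hat\gamma_t-\gamma)^2]\le C\Big(t^2+\frac{u}{t^3N(t)}\Big). \]
\end{prop}

Let $m_i$ be the smallest $Z_l$ among the pilot indices $l$ in the cell of $x_i$, and put $v_i:=m_i+6Lu$. For $y\le y_0:=\gamma_-/(2C_F)$, condition \eqref{e:second} gives $\Prob(Z_l<y)\ge\gamma_-y/2$. Every cell has at least $c/u$ pilot indices, so $\Prob(m_i\ge y)\le e^{-cy/u}$ for these $y$. Hence the event $\Omega:=\{\max_im_i<y_0\}$ satisfies
\begin{equation} \Prob(\Omega^c)\le ne^{-c/u}\qquad\mbox{and}\qquad\Ex[v_i^k\mathbf 1_\Omega]\le Cu^k,\quad k=1,\dots,10. \label{e:pilot}\end{equation}
Let $\Ex'$ and $\Var'$ denote expectation and variance given the pilot observations, and let $H_{ij}$ be the summand of $U$ that belongs to $(i,j)\in\mathcal P$.

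\begin{lemma}\label{l:pair}
Let $F\in\cF$ and $l\in\{i,j\}$. On $\Omega$ we have
\[ |\Ex'H_{ij}-\gamma^2|\le C\Big(t+\frac{v_i^5}{t^3}\Big),\qquad
\Ex'H_{ij}^2\le C\Big(\frac{v_i}{t^3}+\frac{v_i^3}{t^4}\Big),\qquad
\Ex'\big[\Ex'[H_{ij}\mid Z_l]^2\big]\le C\Big(\frac1t+\frac{v_i^5}{t^4}\Big). \]
If $F\in\FL$, the second summand can be omitted in each of the three bounds.
\end{lemma}

\prf Write $v=v_i$ and note that $v\le C$ on $\Omega$. For $y,z\ge0$ put
\[ \Psi(y,z):=\Phi\big(g(x_i)-M_i-y,\ g(x_j)-M_i-z\big),\qquad\Psi_{pq}:=\partial_y^p\partial_z^q\Psi, \]
so that $H_{ij}=\Psi_{11}(Z_i,Z_j)$. We have $|g(x_i)-g(x_j)|\le Lt$ and $-Lu\le g(x_i)-M_i\le Lu+m_i$. Therefore $\Psi(0,0)=1$, and $\Psi$ vanishes outside
\[ \Sigma:=\{(y,z)\in[0,v]^2\mid|y-z|\le3Lt\}. \]
Since $t\le u$, we also have $|\Psi_{pq}|\le Ct^{-p-q}$ for $p,q\le2$.

Put $R(y):=\Prob(Z_1<y)-\gamma y$, so that $|R(y)|\le C_Fy^2$. Let $\varphi$ be a smooth function on $[0,\infty)$ with bounded support. From $\varphi'(Z_1)=-\int_0^\infty\varphi''(y)\mathbf 1_{\{Z_1<y\}}\,dy$ and $\int_0^\infty y\varphi''(y)\,dy=\varphi(0)$ we obtain
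\[ \Ex[\varphi'(Z_1)]=-\gamma\varphi(0)-\int_0^\infty\varphi''(y)R(y)\,dy. \]
Applying this first in $z$ and then in $y$ yields
\begin{align}
\Ex'[H_{ij}\mid Z_i=y]&=-\gamma\Psi_{10}(y,0)-\int\Psi_{12}(y,z)R(z)\,dz, \label{e:one}\\
\Ex'H_{ij}&=\gamma^2+\gamma\int\Psi_{20}(y,0)R(y)\,dy+\gamma\int\Psi_{02}(0,z)R(z)\,dz\notag\\
&\qquad+\iint\Psi_{22}(y,z)R(y)R(z)\,dy\,dz. \label{e:two}
\end{align}
The single integrals in \eqref{e:two} extend over $[0,3Lt]$, so they are bounded by $Ct$. As $\Sigma$ has area at most $Ctv$, the double integral is bounded by $Ct^{-4}\cdot v^4\cdot tv$. This is the first assertion.

By \eqref{e:second}, a subinterval of $[0,v]$ of length at most $6Lt$ contains $Z_j$ with probability at most $C(t+v^2)$. Also $\Prob(Z_i\le y)\le Cy$ for all $y>0$. So $(Z_i,Z_j)$ lies in $\Sigma$ with conditional probability at most $Cv(t+v^2)$, and the second assertion follows.

The right-hand side of \eqref{e:one} is bounded in absolute value by $Ct^{-1}\mathbf 1_{\{y\le3Lt\}}+Ct^{-2}v^2\mathbf 1_{\{y\le v\}}$. This gives the third assertion for $l=i$. The case $l=j$ is the same, since the properties of $\Psi$ that we used are symmetric in $y$ and $z$.

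Now let $F\in\FL$. Then $R(0)=R'(0)=0$ and $|R''|\le2C_F$ a.e., so $\int\varphi''R=\int\varphi R''$. The double integral in \eqref{e:two} thus equals $\iint\Psi(y,z)R''(y)R''(z)\,dy\,dz$ and is bounded by $Ctv\le Ct$. The integral in \eqref{e:one} equals $\int\Psi_{10}(y,z)R''(z)\,dz$ and is bounded by $C$. Finally, the density is bounded by $C$ on $[0,v]$, so $\Sigma$ has probability at most $Cvt$. \qed\medskip

\prf[ of Proposition \ref{p:upper}] Given the pilot observations, summands with disjoint index pairs are independent. If two different pairs share the index $l$, the covariance of their summands is that of their conditional expectations given $Z_l$. Hence
\[ \Var'\Big(\sum_{\mathcal P}H_{ij}\Big)\le\sum_{\mathcal P}\Big(\Ex'H_{ij}^2+\Delta\,\Ex'\big[\Ex'[H_{ij}\mid Z_i]^2\big]+\Delta\,\Ex'\big[\Ex'[H_{ij}\mid Z_j]^2\big]\Big). \]
Moreover, $(\Ex'U-\gamma^2)^2$ is at most the average of $(\Ex'H_{ij}-\gamma^2)^2$ over $\mathcal P$. We insert Lemma \ref{l:pair} and use \eqref{e:pilot} and \eqref{e:pairs}. If $t\ge u^{5/4}$, then $u^{10}/t^6\le t^2$, $u^3/t^4\le u/t^3$ and $u^5/t^4\le1/t$, so the second summands in the lemma do not change the order. In both cases of the proposition we get
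\[ \Ex[(U-\gamma^2)^2\mathbf 1_\Omega]\le Ct^2+\frac{C}{N(t)}\Big(\frac u{t^3}+\frac1{ut}\Big)\le C\Big(t^2+\frac u{t^3N(t)}\Big), \]
where the last step uses $t\le u$. Now $|\hat\gamma_t-\gamma|\le\min\{|U-\gamma^2|/\gamma_-,\gamma_+\}$. The contribution of $\Omega^c$ is at most $Cne^{-c/u}\le Cn^{-2}\le Cu/(t^3N(t))$. \qed

\subsection{A path of mixtures}\label{ss:construction}

This subsection and the next are devoted to the following result.

\begin{prop}\label{p:lower}
Assume (D), and let $t\in(0,u]$ satisfy $t^5N(t)\le u$. Then every estimator $\hat\gamma$ fulfills
\[ \sup_{g\in\cG,\,F\in\FL}\Prob_{g,F}\big(|\hat\gamma-\gamma(F)|\ge ct\big)\ge\frac15. \]
\end{prop}

Put $k_0:=\lfloor d/\beta\rfloor+1$, $c_0:=\min\{1,L/(10^d+4dk_0)\}$ and
\[ w:=t^{1/\beta},\qquad\tau:=c_0t,\qquad u_0:=c_0u,\qquad\eta:=c_1\tau. \]
The constant $c_1\in(0,1]$ will be chosen at the end, and until then no constant depends on it. Note that $w\le h$ and $\tau\le u_0\le1/4$. For every $\theta\in[0,\eta]$ we define an error distribution and a random regression function.\medskip

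\emph{The errors.} Let $F_\theta$ be the distribution function of $-(X+J)$. Here $X$ is standard exponential, and $J$ is an independent compound Poisson variable with a Poisson$(\theta)$ number of jumps that are uniform on $[0,\tau]$. Thus $Z_i=X_i+J_i$ has the density
\[ f_\theta(y)=e^{-y}q_\theta(y),\qquad q_\theta(y):=\Ex[e^J\mathbf 1_{\{J\le y\}}]. \]
We have $f_\theta\le1$. The function $q_\theta$ is non-decreasing, vanishes on $(-\infty,0)$ and satisfies
\begin{equation} e^{-\theta}=q_\theta(0)\le q_\theta(y)\le\exp\Big\{\theta\Big(\frac{e^\tau-1}{\tau}-1\Big)\Big\}\le e^{\theta\tau},\quad y\ge0. \label{e:q}\end{equation}

\emph{The fine layer.} Put $\psi(x):=\max\{1-\|2x\|^d,0\}$ and $b_z(x):=\tau\psi((x-z)/w)$ for $z\in Q:=[-1,2]^d$. The set $\{\psi>y\}$ has volume $1-y$ for $y\in[0,1]$. So for each $x\in[0,1]^d$,
\begin{equation} \mbox{the image of $w^{-d}dz$ under $z\mapsto b_z(x)$, restricted to $(0,\tau]$, is the uniform distribution.} \label{e:uniform}\end{equation}
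Let $\Pi$ be a Poisson process on $Q$ of intensity $(\eta-\theta)w^{-d}$.\medskip

\emph{The coarse layer.} For a cell $B$ put
\[ \chi_B(x):=\min\big\{1,\max\{2-\operatorname{dist}(x,B)/h,\,0\}\big\}. \]
This function equals $1$ within distance $h$ of $B$ and vanishes beyond distance $2h$. Let the variables $\xi_B$ be i.i.d.\ with density $2(1-\xi)$ on $[0,1]$. We divide the cells into $10^d$ classes according to their coordinates modulo $10$. Cells of the same class are more than $4h$ apart, so their functions $\chi_B$ have disjoint supports.\medskip

Taking the errors, $\Pi$ and $(\xi_B)$ independent, we put
\[ g:=u_0\sum_B\xi_B\chi_B-\sum_{z\in\Pi}b_z,\qquad Y_i:=g(x_i)-Z_i, \]
and write $\Prob_\theta$ and $\Ex_\theta$ for this model. As $\theta$ grows, jumps are moved from the regression function to the errors. By \eqref{e:uniform} this does not change the distribution of any single $Y_i$.

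\begin{lemma}\label{l:member}
We have $F_\theta\in\FL$ with $\gamma(F_\theta)=e^{-\theta}$, and $\Prob_\theta(g\notin\cG)\le Ch^{k_0\beta-d}\to0$.
\end{lemma}

\prf On $(0,\infty)$ the variable $J$ has a density $p\le\theta/\tau\le1$, and $f_\theta'=p-f_\theta$ a.e.\ there. So $f_\theta$ is Lipschitz continuous on $[0,\infty)$ with constant $1\le2C_F$. Also $f_\theta(0)=e^{-\theta}\in[\gamma_-,\gamma_+]$.

The sum of $\xi_B\chi_B$ over one class takes values in $[0,1]$ and has Lipschitz constant $1/h$. Hence the coarse layer has H\"older constant at most $10^du_0h^{-\beta}=10^dc_0$. Since $\psi$ has Lipschitz constant $2d$, each $b_z$ has H\"older constant at most $2dc_0$. If at most $k_0$ of the functions $b_z$, $z\in\Pi$, are positive at any point of $[0,1]^d$, then their sum has H\"older constant at most $4dk_0c_0$, and so $g\in\cG$.

Cover $[0,1]^d$ by at most $(2/w)^d$ cubes of side $w$. The number of $z\in\Pi$ for which $b_z$ is positive somewhere on a given cube is Poisson with mean at most $2^d\eta$. It reaches $k_0$ with probability at most $(2^d\eta)^{k_0}\le Cw^{k_0\beta}$. Summing over the cubes and using $w\le h$ completes the proof. \qed\medskip

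We now calculate the derivative along the path. Put
\[ a_{iz}:=\frac{f_\theta(Z_i-b_z(x_i))}{f_\theta(Z_i)}-1,\qquad S_I:=w^{-d}\int_Q\prod_{i\in I}a_{iz}\,dz,\qquad S:=\sum_{I\subseteq\{1,\dots,n\},\ \#I\ge2}S_I. \]

\begin{lemma}\label{l:derivative}
For every bounded measurable function $\varphi$ of $Y=(Y_1,\dots,Y_n)$, the map $\theta\mapsto\Ex_\theta[\varphi(Y)]$ is continuously differentiable with derivative $-\Ex_\theta[\varphi(Y)S]$.
\end{lemma}

\prf Let $\nu_0$ be the image of $w^{-d}dz$ on $Q$ under $z\mapsto(b_z(x_i))_{i\le n}$. Let $\nu_1$ be the sum over $i$ of its images under $z\mapsto b_z(x_i)\mathbf e_i$, where $\mathbf e_i$ is the $i$-th unit vector. By \eqref{e:uniform}, the vector $(J_i+\sum_{z\in\Pi}b_z(x_i))_{i\le n}$ is compound Poisson with the finite jump measure $\nu=\theta\nu_1+(\eta-\theta)\nu_0$; jumps of size $0$ have no effect. Its distribution is the convolution exponential of $\nu-\nu(\mathbb{R}^n)\delta_0$, which is continuously differentiable in $\theta$ in total variation norm. The other ingredients of $Y$ are independent of this vector, and their distribution does not depend on $\theta$. Hence
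\[ \frac d{d\theta}\Ex_\theta[\varphi(Y)]=\int\Ex_\theta[\varphi(Y-y)-\varphi(Y)]\,(\nu_1-\nu_0)(dy). \]
Since $f_\theta>0$ on $[0,\infty)$, for $y\in[0,\infty)^n$ we have
\[ \Ex_\theta[\varphi(Y-y)]=\Ex_\theta\Big[\varphi(Y)\prod_{i=1}^n\frac{f_\theta(Z_i-y_i)}{f_\theta(Z_i)}\Big]. \]
So the derivative equals
\[ \Ex_\theta\Big[\varphi(Y)\,w^{-d}\int_Q\Big(\sum_ia_{iz}-\prod_i(1+a_{iz})+1\Big)dz\Big]. \]
Expanding the product gives the assertion. \qed

\subsection{The information along the path}\label{ss:lower}

We fix $\theta\in[0,\eta]$, drop it from the notation, and write $N=N(t)$. Our aim is to show
\begin{equation} \Ex\big[\Ex[S\mid Y]^2\big]\le CN\tau^3/u. \label{e:info}\end{equation}
Estimating $\Ex[S^2]$ would only give the bound $CN\tau^2$. The additional factor $\tau/u$ will come from the coarse layer.

First we isolate the main part of $S$. If $Z_i<b_z(x_i)$, then $a_{iz}=-1$. Otherwise $1+a_{iz}\in[e^{-2\theta},e^\tau]$ by \eqref{e:q}, so $|a_{iz}|\le2\tau$. Put
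\[ a'_{iz}:=\Prob(Z_i<b_z(x_i))-\mathbf 1_{\{Z_i<b_z(x_i)\}},\qquad S'_{ij}:=w^{-d}\int_Qa'_{iz}a'_{jz}\,dz. \]
Both $a_{iz}$ and $a'_{iz}$ are centered functions of $Z_i$, and both vanish unless $\|x_i-z\|<w/2$. Since $f\le1$,
\begin{equation} \Ex[a_{iz}^2]\le2\tau,\qquad\Ex[(a'_{iz})^2]\le\tau,\qquad|a_{iz}-a'_{iz}|\le3\tau. \label{e:a}\end{equation}
For a cell $B$ let $T_B$ be the sum of $S'_{ij}$ over the $t$-close pairs $i<j$ with $x_i\in B$, and let $N_B$ be the number of these pairs. Then $\sum_BN_B=N$.

\begin{lemma}\label{l:remainder}
We have $\Ex[(S-\sum_BT_B)^2]\le CN\tau^3/u$.
\end{lemma}

\prf The variables $S_I$ are pairwise orthogonal, and $S_I=0$ unless all pairs in $I$ are $t$-close. The integral that defines $S_I$ extends over a set of volume at most $w^d$. So \eqref{e:a} and Minkowski's inequality give $\Ex[S_I^2]\le(2\tau)^{\#I}$. At most $N\binom\Delta k$ sets of size $k+2$ contribute. Since $\Delta\tau\le C\tau/u\le C$,
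\[ \Ex\Big[\Big(\sum_{\#I\ge3}S_I\Big)^2\Big]\le4N\tau^2\big((1+2\tau)^\Delta-1\big)\le CN\tau^3/u. \]
The differences $S_{\{i,j\}}-S'_{ij}$ are pairwise orthogonal as well. Writing
\[ a_{iz}a_{jz}-a'_{iz}a'_{jz}=(a_{iz}-a'_{iz})a_{jz}+a'_{iz}(a_{jz}-a'_{jz}), \]
we see from \eqref{e:a} that each has second moment at most $C\tau^3$. Their sum therefore has second moment at most $CN\tau^3$. \qed\medskip

Put $I_B:=\{i\mid\chi_B(x_i)>0\}$ and
\[ V_B:=\big(Z_i-u_0\xi_B\chi_B(x_i)\big)_{i\in I_B}. \]
The next lemma is the central step. The variable $T_B$ is constant unless some observation lies within $\tau$ of the boundary, and $V_B$ does not reveal whether this has happened.

\begin{lemma}\label{l:cell}
We have $\Ex[\Ex[T_B\mid V_B]^2]\le CN_B\tau^3/u$.
\end{lemma}

\prf By orthogonality and \eqref{e:a}, $\Ex[T_B]=0$ and $\Ex[T_B^2]\le N_B\tau^2$. Since $w\le h$, the variable $T_B$ depends only on those $Z_i$ with $\chi_B(x_i)=1$. Let $A$ be the event that one of these $Z_i$ is smaller than $\tau$. Outside $A$, the variable $T_B$ equals a constant $k_B\in[0,N_B\tau^2]$. As $N_B\tau^2\le\Delta^2\tau^2\le C$, we get
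\begin{equation} \Ex[(T_B-k_B)^2]\le CN_B\tau^2. \label{e:TB}\end{equation}

Given $V_B=(V_i)_{i\in I_B}$, the variable $\xi_B$ has a density $\pi$ on $[0,1]$ proportional to
\[ (1-\xi)\ell(\xi),\qquad\mbox{where}\quad\ell(\xi):=\prod_{i\in I_B}f\big(V_i+u_0\xi\chi_B(x_i)\big). \]
Because $q$ is non-decreasing, $f(y+y')\ge e^{-y'}f(y)$ for all $y\in\mathbb{R}$ and $y'\ge0$. So $\ell(\xi')\ge e^{-u_0\Delta}\ell(\xi)\ge c\,\ell(\xi)$ for $0\le\xi\le\xi'\le1$. Wherever $\ell(\xi)>0$ and $\xi<1$, this yields
\begin{equation} \pi(\xi)\le\frac{(1-\xi)\ell(\xi)}{\int_\xi^1(1-\xi')\ell(\xi')\,d\xi'}\le\frac C{1-\xi}. \label{e:posterior}\end{equation}

Put $\xi_*:=\max\{-V_i/u_0\mid\chi_B(x_i)=1\}$, which is a function of $V_B$. The smallest $Z_i$ with $\chi_B(x_i)=1$ equals $u_0(\xi_B-\xi_*)$. Therefore $\xi_*\le\xi_B$ and $A=\{\xi_*\le\xi_B<\xi_*+\tau/u_0\}$. We conclude that
\begin{equation} \Prob(A\mid V_B)\le\frac{C\tau}{u(1-\xi_*)}\le\frac{C\tau}{u(1-\xi_B)}. \label{e:hidden}\end{equation}
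Indeed, the first inequality follows from \eqref{e:posterior} if $\tau/u_0\le(1-\xi_*)/2$, and it is trivial otherwise.

Now we use $\Ex[T_B]=0$, the conditional Cauchy--Schwarz inequality and \eqref{e:hidden}:
\begin{align*}
\Ex\big[\Ex[T_B\mid V_B]^2\big]&\le\Ex\big[\Ex[(T_B-k_B)\mathbf 1_A\mid V_B]^2\big]
\le\Ex\big[(T_B-k_B)^2\,\Prob(A\mid V_B)\big]\\
&\le\frac{C\tau}u\,\Ex\Big[\frac{(T_B-k_B)^2}{1-\xi_B}\Big].
\end{align*}
The variables $T_B$ and $\xi_B$ are independent, and $\Ex[1/(1-\xi_B)]=2$ by the choice of the density of $\xi_B$. So \eqref{e:TB} completes the proof. \qed\medskip

\prf[ of Proposition \ref{p:lower}] Fix one of the $10^d$ classes $\mathcal C$ of cells. The sets $I_B$, $B\in\mathcal C$, are disjoint. Let $\mathcal H$ be the $\sigma$-field generated by $\Pi$, the vectors $V_B$ with $B\in\mathcal C$, the variables $\xi_B$ with $B\notin\mathcal C$, and the variables $Z_i$ with $i\notin\bigcup_{B\in\mathcal C}I_B$. Then $Y$ is $\mathcal H$-measurable.

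The pairs $(T_B,V_B)$, $B\in\mathcal C$, are independent of each other and of the remaining generators of $\mathcal H$. So $\Ex[T_B\mid\mathcal H]=\Ex[T_B\mid V_B]$, and these variables are independent and centered. By Lemma \ref{l:cell},
\[ \Ex\Big[\Ex\Big[\sum_{B\in\mathcal C}T_B\,\Big|\,Y\Big]^2\Big]\le\sum_{B\in\mathcal C}\Ex\big[\Ex[T_B\mid V_B]^2\big]\le CN\tau^3/u. \]
Adding up the classes and using Lemma \ref{l:remainder} proves \eqref{e:info}, uniformly in $\theta$.

By Lemma \ref{l:derivative}, the total variation distance between the distributions of $Y$ under $\Prob_0$ and $\Prob_\eta$ is at most
\[ \int_0^\eta\Ex_\theta\big|\Ex_\theta[S\mid Y]\big|\,d\theta\le Cc_1\sqrt{N\tau^5/u}\le Cc_1. \]
We choose $c_1$ so that this is at most $1/2$. Since $1-e^{-\eta}\ge\eta/2$, every estimator satisfies
\begin{equation} \Prob_0(|\hat\gamma-1|\ge\eta/4)+\Prob_\eta(|\hat\gamma-e^{-\eta}|\ge\eta/4)\ge1/2. \label{e:twopoint}\end{equation}
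One of the two probabilities is at least $1/4$. By Lemma \ref{l:member}, it exceeds the supremum in the assertion, taken with $c=c_0c_1/4$, by at most $Ch^{k_0\beta-d}\le1/20$. \qed

\subsection{Proofs of the results of Section \ref{s:asymptotic}}\label{ss:main}

\prf[ of Theorem \ref{t:design}] The function $t\mapsto t^5N(t)$ is non-decreasing and right-continuous, and it tends to $0$ as $t\to0$. So $r_n>0$, and Proposition \ref{p:lower} with $t=r_n/2$ gives $\cR_n(\cF)\ge\cR_n(\FL)\ge cr_n$.

The upper bounds follow from Proposition \ref{p:upper} once we know that $t^5N(t)\ge cu$ for all $t\in[r_n,u]$. If $r_n<u$, this holds with $c=1$ by right-continuity. If $r_n=u$, we use that any two indices in the same cell are $u$-close. By (D) we have $N(u)\ge cn/u$, and so $u^5N(u)\ge cu\cdot nu^3$. Finally, $nu^3=n^{(1-2s)/(1+s)}\ge1$. \qed\medskip

For $s\le1/2$ let $\rho_n$ be the solution of $\rho_n^{5+1/s}n^2=u$. Thus
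\begin{equation} \rho_n=n^{-\frac{s(3s+2)}{(s+1)(5s+1)}}=u^{\frac{3s+2}{5s+1}}\le u,\qquad\mbox{and}\qquad\rho_n\ge u^{5/4}\iff s\ge\tfrac3{13}. \label{e:rho}\end{equation}

\prf[ of Theorem \ref{t:grid}] Let $s\le1/2$. Since $mh\to\infty$, the grid fulfills (D). We have $N(t)=0$ for $t<n^{-s}$ and $N(t)\asymp n^2t^{1/s}$ for $n^{-s}\le t\le u$. Hence $r_n\asymp\max\{n^{-s},\rho_n\}$. The first term is the larger one if and only if $5s^2+3s-1\le0$, that is, $s\le s_0$. So $r_n\asymp n^{-\kappa(s)}$. For $s\le1/4$ we have $n^{-s}=u^{1+s}\ge u^{5/4}$. For $s\ge1/4$ we have $\rho_n\ge u^{5/4}$ by \eqref{e:rho}. The assertion thus follows from Theorem \ref{t:design}.

Let $s>1/2$. The class $\cG$ grows if $\beta$ is replaced by $d/2$, so the upper bound $Cn^{-1/3}$ carries over. For the lower bound take $g=0$ and the distributions $F_0$ and $F_\eta$ of Subsection \ref{ss:construction}, now with $\tau=n^{-1/3}$ and $\eta=\tau/4$. As in Lemma \ref{l:member}, both belong to $\FL$. Their likelihood ratio is $q_\eta$, and \eqref{e:q} gives $|q_\eta-1|\le2\eta$ on $[0,\tau]$. For $y\ge\tau$ we have
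\[ 1-\eta^2\le\Prob(J\le\tau)\le q_\eta(y)\le1+2\eta\tau. \]
So the $\chi^2$-distance of one observation is at most $8\eta^2\tau=1/(2n)$. The total variation distance of the two samples is then at most $\frac12\sqrt{e^{1/2}-1}<\frac12$. Hence \eqref{e:twopoint} holds, and $\cR_n(\FL)\ge cn^{-1/3}$. \qed\medskip

\prf[ of Corollary \ref{c:designs}] (i) The number of design points in a cell is binomial with mean between $2^{-d}/u$ and $1/u$. By Chernoff's inequality, (D) holds with $c_x=2^{-d-1}$ and $C_x=2$ outside an event of probability at most $Cne^{-c/u}$. Moreover,
\[ \Ex[N(\rho_n)]\asymp n^2\rho_n^{1/s}=u\rho_n^{-5}\to\infty\qquad\mbox{and}\qquad\Var(N(\rho_n))\le C\big(n^2\rho_n^{1/s}+n^3\rho_n^{2/s}\big). \]
By Chebyshev's inequality, $\rho_n^5N(\rho_n)\asymp u$ with probability tending to $1$. Since $N$ is non-decreasing and $\rho_n\le u$, this implies $r_n\asymp\rho_n$. Now apply Theorem \ref{t:design} and \eqref{e:rho}.

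(ii) Under (D) we have $N(t)\le n\Delta\le Cn/u$ for $t\le u$. Since $(u^2/n)^{1/5}\le u$, it follows that
\[ r_n\ge c(u^2/n)^{1/5}=cn^{-\frac{3s+1}{5s+5}}. \]
If the points within each cell coincide, then also $N(t)\ge cn/u$ for all $t>0$, which gives the reverse inequality up to a constant. Apply Theorem \ref{t:design} again. \qed

\subsection{Proof of Theorem \ref{t:tests}}\label{ss:tests}

Here constants may depend on $g$ and $F$.\medskip

\prf[ of part (i)] Let $g$ be H\"older continuous of some positive order; this includes affine functions. The blocks have length $O(n^{-1/2})$, so for large $n$ the function $g$ varies by at most $\delta^2$ on each block. Let $\Omega'$ be the event that
\begin{itemize}
\item every block contains an index with $Z_i\le\delta^2$, and
\item at the two points $\delta\pm2\delta^2$, the empirical distribution function of $Z_2,Z_4,\dots,Z_n$ differs from the true one by at most $\delta^2$.
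\end{itemize}
By \eqref{e:second} and Hoeffding's inequality,
\[ 1-\Prob(\Omega')\le ne^{-c\sqrt n\delta^2}+4e^{-n\delta^4}=O(n^{-6}). \]
On $\Omega'$ we have $|\bar M_i-g(x_i)|\le2\delta^2$. So an even index is counted in $\bar\gamma$ if $Z_i\le\delta-2\delta^2$, and it is not counted if $Z_i>\delta+2\delta^2$. With \eqref{e:second} this gives $\bar\gamma=\gamma+O(\delta)$ on $\Omega'$.

For large $n$ the interval in the definition of $\gamma^*$ therefore contains $\gamma$ and has length $O(\sqrt\delta)$ on $\Omega'$. Hence, on this event, $|\gamma^*-\gamma|\le C\sqrt\delta$ and $\gamma^*$ lies between $\tilde\gamma$ and $\gamma$. In particular, $\gamma^*$ is consistent.

The block maxima are always counted, so $\gamma^*\ge c/n$ holds for every $n$ and every outcome. Consequently
\[ \sup_n\Ex[(\gamma^*)^{-9/2}]<\infty\qquad\mbox{and}\qquad\Ex[(1/\gamma^*-1/\gamma)^4]\le\Ex[(1/\tilde\gamma-1/\gamma)^4]+O(n^{-2}). \]
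The first bound gives (G4) and, by Markov's inequality, (G3). The second gives (G2). Condition (G1) holds because only observations with even index are used. \qed\medskip

\prf[ of part (ii)] Write $\Prob_g$ for the model with regression function $g$ and negative standard exponential errors. Starting from $g_0=0$, $n_0=0$ and $\tau_1=1$, we construct Lipschitz functions $g_k$, sample sizes $n_k$ and numbers $\tau_{k+1}$ recursively.

Let $X$ be standard exponential. Let $J$ be independent of $X$, equal to $0$ with probability $1/k$ and equal to $\tau_k$ otherwise. The density of $X+J$ is $e^{-y}/k$ on $[0,\tau_k)$. So the distribution of $-(X+J)$ has an exponential tail and satisfies \eqref{e:second} with $\gamma=1/k$ and some $C_F$. By consistency there is an even $n_k>n_{k-1}$ such that, for the observations
\[ Y_i=g_{k-1}(x_i)-J_i-X_i,\quad i=1,\dots,n_k, \]
we have $|\hat\gamma|\le2/k$ with probability at least $1-1/k$. The same bound then holds conditionally on $(J_1,\dots,J_{n_k})$ for at least one value of this vector. We interpolate this value by a piecewise linear function with range in $[0,\tau_k]$ and subtract that function from $g_{k-1}$. The result $g_k$ is Lipschitz continuous, and at sample size $n_k$,
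\[ \Prob_{g_k}(|\hat\gamma|\le2/k)\ge1-1/k. \]
We put $\tau_{k+1}:=\min\{\tau_k/2,\,1/(kn_k)\}$.

The functions $g_k$ converge uniformly to a continuous function $g$ with $|g-g_k|\le2\tau_{k+1}$. Shifting a standard exponential distribution by $y$ changes it by at most $|y|$ in total variation. So at sample size $n_k$,
\[ \Prob_g(|\hat\gamma|\le2/k)\ge1-1/k-2n_k\tau_{k+1}\ge1-3/k. \]
Thus $\hat\gamma\to0$ in probability along $(n_k)$, although $\gamma=1$. In particular $\sup_n\Ex[\hat\gamma^{-2}]=\infty$. The function $g$ is not affine, because $\hat\gamma$ is consistent for affine functions. \qed
\end{appendix}

\end{document}
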